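\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newcommand{\RWAIC}{\mathrm{RWAIC}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\RR}{{\bf R}}
\newcommand{\EE}{{\bf E}}
\newcommand{\GG}{{\bf G}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cS}{{\cal S}}
\newcommand{\mm}{{\sf m}}
\newcommand{\Remark}{\medskip\noindent{\bf Remark.} }

\title{Equations of States for a Single Sample\\ in Singular Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equations of states relate the average generalization errors of a singular learning machine to its average training errors, and they make WAIC asymptotically unbiased. A model, however, is selected from one sample. In a regular model the error of WAIC has order $\sqrt\lambda/n$, which is small compared with the generalization error $\lambda/n$ when the learning coefficient $\lambda$ is large. We prove that standard singular models lose this property. In three-layer neural networks whose hidden units are redundant and whose input and output dimensions are large, both WAIC and leave-one-out cross validation have errors of order $\lambda/n$, although the model contains the true distribution. The cause is replica symmetry breaking in the posterior. For a tensor model we determine the limit law of the error. We then construct a criterion whose asymptotic mean squared error is at most $4\lambda/n^2$, for every model that satisfies the original assumptions of the equations of states. The constant $4$ is optimal, and the criterion is strictly more accurate than WAIC unless the limiting posterior is that of a regular model.
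\end{abstract}

\section{Introduction}

Neural networks, tensor decompositions, and other learning machines with hidden structure are singular statistical models. Their Bayes generalization error has the average $\lambda/n+o(1/n)$, where $n$ is the sample size and $\lambda$ is determined by the singularities \cite{W01}. Watanabe \cite{W} proved the equations of states, which express this average through training errors whatever the singularities are. The resulting criterion, WAIC, is asymptotically equivalent to Bayes leave-one-out cross validation \cite{W10}. Both are now standard tools for comparing Bayesian models.

These results concern averages over all samples. An equation of state in thermodynamics says more, because it holds for an individual system once the system is large. The same is true in regular models. With $d=2\lambda$ parameters, the error of AIC or WAIC has standard deviation $2\sqrt\lambda/n$, so its relative error vanishes as the model grows. This is why these criteria almost never accept a large block of redundant parameters.

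For singular models the corresponding question has, to our knowledge, remained open. The standard deviation of WAIC was measured in an experiment in \cite{W}, and it was proved in \cite{W10} that WAIC and the generalization error fluctuate in opposite directions. The effect of such fluctuations on model selection has been studied numerically \cite{PV}, and higher order corrections have recently been computed for particular models \cite{Kariya}. These works do not determine whether the relative error of WAIC vanishes in large singular models, or what precision is attainable in them.

This paper answers both questions. In large three-layer networks with redundant hidden units we prove
\[
\mbox{mean squared error of WAIC}\;\geq\;c\,\lambda^2/n^2 .
\]
Thus the equations of states do not hold for a single sample, even in the limit of a large model. We then combine WAIC with marginal likelihoods of subsamples and obtain a reflected criterion, RWAIC, which satisfies
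\[
\mbox{mean squared error of RWAIC}\;\leq\;4\lambda/n^2
\]
under the assumptions of \cite{W}, for arbitrary singularities. Both statements refer to limit laws as $n\to\infty$. The precision that AIC has in regular models is therefore attainable in all these singular models, but WAIC does not attain it.

Section 2 states the theorems, and Section 3 defines the criterion. Section 4 proves the theorems. Sections 5 and 6 contain a discussion and the conclusion. The lemmas are proved in the Appendix.

\section{Main Results}

Let $X_1,\dots,X_n$ be independent with density $q(x)$. Let $p(x|w)$ be a model, $\varphi$ a prior, and $E_w$ the posterior average. The inverse temperature is $1$ throughout. Put
\begin{align*}
B_g&=E_X\Bigl[\log\frac{q(X)}{E_w[p(X|w)]}\Bigr],&
S_n&=-\frac1n\sum_i\log q(X_i),\\
BL_t&=-\frac1n\sum_i\log E_w[p(X_i|w)],&
F_n&=-\log\int\prod_ip(X_i|w)\,\varphi(dw),\\
\WAIC&=BL_t+\frac1n\sum_i\Var_w[\log p(X_i|w)],&
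\CV&=\frac1n\sum_i\log E_w[p(X_i|w)^{-1}].
\end{align*}
The term $S_n$ is common to all models and cancels when they are compared. We therefore define the {\it error} of a criterion $I_n$ as
\[
n(I_n-S_n-B_g).
\]

We shall use singular learning theory in the following form. Let ${\cal H}=L^2(q)$, and let $z$ be the standard Gaussian process on ${\cal H}$, written $\theta\mapsto z\cdot\theta$. We say that $(q,p,\varphi)$ has a {\it standard limit} if there are $\lambda>0$, $m\geq1$, a compact metric space ${\cal M}_0$ with a finite measure $\mu$, and a continuous map $e$ from ${\cal M}_0$ to the centered unit vectors of ${\cal H}$, such that three conditions hold.

\medskip\noindent
{\bf (S.1)} The process $\xi_n(u)=n^{-1/2}\sum_ie(u)(X_i)$ converges in law in $C({\cal M}_0)$ to $\xi(u)=z\cdot e(u)$, and $\sup_nE\|\xi_n\|^6<\infty$.

\medskip\noindent
{\bf (S.2)} For $\xi\in C({\cal M}_0)$ put
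\begin{equation}\label{eq:Phi}
\Phi(\xi)=\log\int_{{\cal M}_0}\int_0^\infty \exp\bigl(r\xi(u)-r^2/2\bigr)\,r^{2\lambda-1}\,dr\,\mu(du).
\end{equation}
Let $\langle\cdot\rangle$ be the average under the normalized integrand, and put $\theta=re(u)$, $\bar\theta=\langle\theta\rangle$, $B(\xi)=|\bar\theta|^2/2$. Then, in probability,
\[
nB_g-B(\xi_n)\to0,\quad n(\WAIC-S_n)-2\lambda+B(\xi_n)\to0,\quad n(\CV-\WAIC)\to0 .
\]
{\bf (S.3)} $F_n-nS_n-\lambda\log n+(m-1)\log\log n+\Phi(\xi_n)\to0$ in $L^1$.

\medskip
Write $B^*=B(\xi)$ and $F^*=-\Phi(\xi)$, and let $\cC$ be the covariance operator of $\theta$ under $\langle\cdot\rangle$. By (S.2), the errors of WAIC and CV both converge in law to
\[
\cE_W=2(\lambda-B^*).
\]
We say that the limit is of {\it normal type} if $\Phi=\mbox{const}+|\Pi z|^2/2$ for an orthogonal projection $\Pi$ of rank $2\lambda$. A regular model with an interior true parameter and a positive prior is of this type, and then $E[\cE_W^2]=4\lambda$.

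Our main example is the following network. Fix $H\geq1$, $\alpha>0$, $\rho>1$, and a nondecreasing Lipschitz function $\sigma$ that is not affine, for example $\tanh$, the logistic function, or ReLU.

\medskip\noindent
{\bf (N)} The input $x\in\RR^N$ is standard normal. The output lies in $\RR^M$, where $M=\lfloor\alpha N\rfloor$, and the model is
\[
y=a_0+\sum_{h=1}^Ha_h\,\sigma(b_h\cdot x+t_h)+\mbox{standard normal noise}.
\]
The true regression function is zero. The prior of $(a_0,\dots,a_H)$ has a positive continuous density on a closed ball centered at $0$. Independently, $b=(b_1,\dots,b_H)\in\RR^{N\times H}$ and $t=(t_1,\dots,t_H)$ have any prior that is invariant under $b\mapsto Ub$ for orthogonal $U$ and is supported in
\[
\{\rho^{-1}I\leq b^Tb\leq\rho I,\ \max_h|t_h|\leq\rho\}.
\]
For instance, one may take independent $N(0,1/N)$ weights conditioned on this set.

\begin{Lemma}\label{L:limit}
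A standard limit exists in each of the following cases.\\
(1) Assumptions (A.1)--(A.3) of \cite{W} hold. Then $-\lambda$ and $m$ are the largest pole of the zeta function and its order.\\
(2) The model is (N). Then $\lambda=M(H+1)/2$ and $m=1$.
\end{Lemma}
The assumptions in (1) require a compact analytic parameter set and prior, an $L^s(q)$-valued analytic log density ratio with $s\geq6$ and integrable envelopes, and a true distribution contained in the model.

The first theorem gives equations of states for second moments.

\begin{Theorem}\label{T:second}
Every standard limit satisfies
\[
E[\cE_W^2]=4\Var B^*=2\lambda+E[\tr\cC^2],\qquad \Cov(B^*,F^*)=-\lambda .
\]
Consequently $\Var B^*\cdot\Var F^*\geq\lambda^2$, with equality if and only if the limit is of normal type.
\end{Theorem}

Thus, if the free energy fluctuates less than in a regular model with the same $\lambda$, WAIC must fluctuate more. The next theorem is the first main result.

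\begin{Theorem}\label{T:net}
For the network (N) there is $c=c(\sigma,H,\alpha,\rho)>0$ such that, for all sufficiently large $N$ and all priors allowed in (N),
\[
\Pr(\cE_W\geq c\lambda)\geq c,\qquad \Pr(\cE_W\leq-c\lambda)\geq c .
\]
\end{Theorem}

In particular $B^*/\lambda$ does not converge to its mean $1$. For a second model the limit can be computed. Let $k\geq4$ be even, and let $y_k$ be the unique positive root of
\begin{equation}\label{eq:root}
(1+y)\log(1+y)-y=y^2/k .
\end{equation}

\begin{Theorem}\label{T:tensor}
Consider the model $X=w^{\otimes k}+\mbox{standard normal noise}$, with the uniform prior on the unit ball of $\RR^N$ and true parameter $0$, so that $\lambda=N/(2k)$. Put $\kappa=y_k/(1+y_k)$, and let $(\pi_i)$ have the Poisson--Dirichlet law $PD(\kappa,0)$. As $N\to\infty$,
\[
\frac{B^*}{\lambda}\longrightarrow\frac1{1-\kappa}\sum_i\pi_i^2
\]
in law and with all moments. In particular $E[\cE_W^2]/\lambda^2\to4y_k/3$.
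\end{Theorem}

For $k=4$ we have $y_k\approx4.115$. The root mean squared error of WAIC is then about $2.3$ times the average generalization error.

The second main result removes this loss of precision.

\begin{Theorem}\label{T:crit}
Assume a standard limit. The error of the criterion $\RWAIC$ defined in (\ref{eq:RWAIC}) converges in law to a random variable $\cE_R$ with mean zero, and
\[
E[\cE_R^2]\leq4\lambda,\qquad E[\cE_R^2]\leq E[\cE_W^2].
\]
Both inequalities are equalities if the limit is of normal type, and both are strict otherwise. No criterion satisfies the first inequality in all such models with a constant smaller than $4$.
\end{Theorem}

\section{A Reflected Information Criterion}

\subsection{Basic Concepts}

For $0<s\leq1$, retain each training sample independently with probability $s$. Let $\bar F(s)$ be the minus log marginal likelihood of the retained samples, averaged over this selection. In particular $\bar F(1)=F_n$. Put $s_i=10^{-i}$ for $i=0,1,2,3$, and determine the numbers $\mu_i$ by
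\begin{equation}\label{eq:mu}
\sum_i\mu_i=0,\qquad\sum_i\mu_i\log s_i=1,\qquad\sum_i\mu_i\sqrt{s_i}=\frac12,\qquad\sum_i\mu_is_i=1 .
\end{equation}
Numerically, $(\mu_0,\dots,\mu_3)\approx(1.33326,\,-3.70173,\,3.83797,\,-1.46950)$. We define
\begin{equation}\label{eq:RWAIC}
\RWAIC=\frac2n\sum_{i=0}^3\mu_i\bar F(s_i)-\WAIC .
\end{equation}
This statistic needs no knowledge of $q$, $\lambda$, or the singularities.

The idea is as follows. By (S.2), WAIC and its target $S_n+B_g$ lie symmetrically about the point $S_n+\lambda/n$. The sum $n^{-1}\sum_i\mu_i\bar F(s_i)$ estimates this point, and the averaging over subsamples keeps its fluctuation small. Reflecting WAIC in it gives an estimate of the target.

Let $B_t$, $G_g$, $G_t$ be the Bayes training error and the two Gibbs errors of \cite{W}. Theorem 1(2) of that paper states that $n(B_g-B_t-G_g+G_t)\to0$ in probability. Since $BL_t=S_n+B_t$, Theorem \ref{T:crit} gives the following.

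\begin{Corollary}{\bf (Equations of States for a Single Sample).}
Under (A.1)--(A.3),
\begin{align*}
B_g-B_t&=\RWAIC-BL_t-\varepsilon_n/n,\\
G_g-G_t&=\RWAIC-BL_t-\varepsilon_n/n+o_p(1/n),
\end{align*}
where $\varepsilon_n$ converges in law to a variable with mean $0$ and variance at most $4\lambda$.
\end{Corollary}

\subsection{Model Selection}

Compare the tensor model of Theorem \ref{T:tensor} with the model that consists of $q$ alone, for which all the criteria equal $S_n$. In the limit $n\to\infty$, WAIC and CV prefer the redundant model when $B^*>2\lambda$. For a regular model this event has probability at most $(2/e)^\lambda$, by the Chernoff bound for $\chi^2$.

\begin{Corollary}\label{C:select}
Let $n\to\infty$ and then $N\to\infty$. The probability that WAIC, or CV, prefers the redundant tensor model tends to
\[
\Pr\Bigl(\sum_i\pi_i^2>2(1-\kappa)\Bigr)>0 .
\]
For RWAIC the probability tends to $0$.
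\end{Corollary}

\Remark For $k=4$ the limit exceeds $0.14$. Thus WAIC accepts arbitrarily many redundant parameters at least about as often as AIC accepts one. In the models of Theorems \ref{T:net} and \ref{T:tensor}, the limiting correlation of $n(\RWAIC-S_n)$ with $nB_g$ tends to $+1$ as $N\to\infty$, because $E[\cE_R^2]=o(\Var B^*)$. For WAIC this correlation is $-1$.

\section{Fluctuations in Singular Learning Theory}

\subsection{Outline of the Proof}

(1) The function $\Phi$ satisfies a differential equation on Gaussian space. Its Hermite expansion gives Theorems \ref{T:second} and \ref{T:crit}.\\
(2) If Theorem \ref{T:net} were false, $\cC$ would be small. Partial integration would then give closed equations for the inner products of independent posterior draws, which we call replicas.\\
(3) Because $\sigma$ is nonlinear, every solution of these equations is unstable.\\
(4) A resolvent computation shows that an unstable solution cannot occur. The reason is that it would require arbitrarily many outlying eigenvalues of a Gaussian matrix.\\
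(5) For the tensor model, partial integration in the radius $r$ identifies the law of the replicas.

\subsection{Basic Properties}

Write $\Phi(\xi)=\sum_{j\geq0}\Phi_j$, where $\Phi_j$ belongs to the $j$-th Wiener chaos of $z$, and put $v_j=E[\Phi_j^2]$. The Ornstein--Uhlenbeck operator ${\cal L}$ multiplies $\Phi_j$ by $-j$. The operator
\[
P_s\Phi(\xi)=E_{\xi'}\bigl[\Phi(\sqrt s\,\xi+\sqrt{1-s}\,\xi')\bigr],
\]
where $\xi'$ is an independent copy of the Gaussian process, multiplies $\Phi_j$ by $s^{j/2}$ \cite{Nualart}. Partial integration in $r$ shows that, for a polynomial $g$ in $r$ whose coefficients may depend on $u$,
\begin{equation}\label{eq:radial}
\bigl\langle(|\theta|^2-z\cdot\theta-2\lambda)\,g\bigr\rangle=\langle r\,\partial_rg\rangle .
\end{equation}
The case $g=1$ is Lemma 8 of \cite{W}.

\begin{Lemma}\label{L:OU}
We have $\cE_W={\cal L}\Phi=-\sum_jj\Phi_j$, and
\[
\sum_jjv_j=2\lambda,\qquad\sum_jj^2v_j=2\lambda+E[\tr\cC^2].
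\]
If only finitely many $v_j$ are nonzero, the limit is of normal type.
\end{Lemma}

\begin{Lemma}\label{L:thin}
For fixed $0<s\leq1$,
\[
\bar F(s)=snS_n+\lambda\log(sn)-(m-1)\log\log n-P_s\Phi(\xi_n)+o_p(1).
\]
\end{Lemma}

\subsection{Replicas of a Network}\label{S:replicas}

In (N), put $\eta=(b^Tb,t)$ and $O=b(b^Tb)^{-1/2}$. Then $O^TO=I$, and $\eta$ ranges over a compact set that does not depend on $N$. We identify a centered function of a standard normal vector with its sequence of Hermite coefficients. These are symmetric tensors, normalized so that the identification is an isometry.

\begin{Lemma}\label{L:feature}
For the network (N) we have $\cC=I_M\oplus\cC_1$. Here $\cC_1$ is the covariance of
\[
\theta(w)=\sum_{h=1}^Ha_h\otimes\phi_h(O,\eta),\qquad
\phi_h(O,\eta)=\bigoplus_{j\geq1}O^{\otimes j}\psi_{hj}(\eta),
\]
when $w=(a,O,\eta)$ has a law proportional to $\exp(z\cdot\theta-|\theta|^2/2)\,da\,dO\,\pi(d\eta)$. The measure $da$ is Lebesgue measure on $\RR^{M\times H}$, $dO$ is uniform, and $\pi$ is finite. The $\phi_h$ are orthonormal, and the following hold.\\
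(1) The tensors $\psi_{hj}(\eta)\in(\RR^H)^{\otimes j}$ are continuous and independent of $N$, and $\sum_jj|\psi_{hj}(\eta)|^2$ converges uniformly.\\
(2) The $H$ vectors $\psi_{h1}$ are linearly independent, and so are the $H$ sequences $(\psi_{hj})_{j\geq2}$.\\
(3) $E\langle|\theta|^s\rangle\leq C_sN^{s/2}$ for every $s>0$.
\end{Lemma}

In all arguments on networks, $\theta$, $\bar\theta$, and $\langle\cdot\rangle$ now refer to this law. For matrices we write $X:Y=\tr(X^TY)$. Define the $H\times H$ matrix
\[
K^{\eta,\eta'}(R)=\sum_{j\geq1}K_j^{\eta,\eta'}(R),\qquad
K_j^{\eta,\eta'}(R)_{hh'}=\psi_{hj}(\eta)\cdot R^{\otimes j}\psi_{h'j}(\eta').
\]
By Lemma \ref{L:feature}(1), this matrix and its derivative in $R$ are jointly continuous for $\|R\|\leq1$.

Let $w^1,w^2,\dots$ be independent draws from $\langle\cdot\rangle$, and let $\EE$ be the expectation over these replicas and $z$. Their overlaps are $Q^{ll'}=(a^l)^Ta^{l'}/N$ and $R^{ll'}=(O^l)^TO^{l'}$, so that
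\[
\theta^l\cdot\theta^{l'}=N\,Q^{ll'}:K^{\eta^l,\eta^{l'}}(R^{ll'}).
\]

\begin{Lemma}\label{L:state}
Every sequence of networks with $N\to\infty$ has a subsequence for which there are $\eta$ and symmetric positive semidefinite matrices $A,Q,R$ with the following property. For all $L$ and $\epsilon>0$, the event
\[
|\eta^l-\eta|,\ |Q^{ll}-A|,\ |Q^{ll'}-Q|,\ |R^{ll'}-R|<\epsilon\qquad(l,l'\leq L,\ l\neq l')
\]
has probability bounded away from zero for large $N$.
\end{Lemma}

Choose a cutoff $0\leq\omega\leq1$ that vanishes outside this event and equals $1$ on the event with $\epsilon/2$. We take $\omega$ to be a fixed smooth function of the overlaps and the $\eta^l$, invariant under permutations of the $L$ replicas. Write $\EE_\omega[\cdot]=\EE[\omega\,\cdot\,]/\EE[\omega]$. Since $\EE[\omega]$ is bounded below, anything that tends to zero in $L^1(\EE)$ also does so under $\EE_\omega$.

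We need two partial integration formulas. The joint density of $z$ and $L$ replicas, relative to the Gaussian law and the reference measures, is $\exp\sum_l(z\cdot\theta^l-|\theta^l|^2/2-\Phi_{\rm net})$. Here $\Phi_{\rm net}$ is the logarithm of the normalizing constant, which is bounded below and has gradient $\bar\theta$. Gaussian partial integration gives
\begin{equation}\label{eq:ibpz}
\EE_\omega[z\cdot U]=\EE_\omega[\operatorname{div}_zU]+\sum_{l=1}^L\EE_\omega[U\cdot(\theta^l-\bar\theta)].
\end{equation}
We use this only for vectors $U$ that, given the replicas, are finite dimensional, smooth in $z$, and bounded together with their derivatives.

Next let $X$ be a smooth vector field in the variables $(a^1,O^1)$. By the same Gaussian formula, the marginal density of the replicas has logarithmic derivative $\partial_X\theta^1\cdot(\sum_{l\geq2}\theta^l-L\,\EE[\bar\theta\,|\,w^1,\dots,w^L])$ along $X$. Hence
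\begin{equation}\label{eq:ibpw}
\EE\Bigl[\partial_X\omega+\omega\operatorname{div}X+\omega\,\partial_X\theta^1\cdot\Bigl(\sum_{l=2}^L\theta^l-L\bar\theta\Bigr)\Bigr]=0 .
\end{equation}

\subsection{Random Matrices}\label{S:matrices}

Fix $\eta$ and a symmetric matrix $0<R<I$. Write $K=K^{\eta,\eta}(R)$, let $K'[\cdot]$ and $K''[\cdot,\cdot]$ be its derivatives in $R$, and let $K'^*$ be the adjoint of $K'$. Let ${\cal A}$ be the algebra of matrices $\diag(X_1,X_2)$ with two $H\times H$ blocks, and define
\[
\Lambda=\diag(\alpha I,I),\qquad\cS(\diag(X_1,X_2))=\diag(K'[X_2],\,K'^*[X_1]).
\]
The matrix $\Lambda$ is central in ${\cal A}$. The map $\cS$ is self-adjoint and commutes with transposition.

The algebra acts from the right on ${\cal V}=\RR^{M\times H}\oplus\RR^{N\times H}$. For $f,f'\in{\cal V}$ and an operator $T$ on ${\cal V}$, put
\[
[f,f']=\diag(f_1^Tf_1',\,f_2^Tf_2'),\qquad\tau(T)=\frac1N\sum_{f}[f,Tf],
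\]
where the sum is over the coordinate basis. Thus $f\cdot f'=\tr[f,f']$. These maps are extended complex linearly.

For $\mm\in\RR^{N\times H}$ with $\mm^T\mm=R$, let
\[
\Theta(f_1,f_2)=\sum_h(f_1)_h\otimes\frac{d}{ds}\phi_h(\mm+sf_2,\eta)\Big|_{s=0}.
\]
Differentiating the kernel $K$ gives
\begin{align}
\Theta(f_1,f_2)\cdot\theta^l&=(f_1^Ta^l):(K^{\eta,\eta^l})'(\mm^TO^l)[f_2^TO^l],\label{eq:Theta1}\\
\Theta(f_1,f_2)\cdot\Theta(f'_1,f'_2)&=(f_1^Tf_1'):\bigl(K'[f_2^Tf_2']+K''[f_2^T\mm,\mm^Tf_2']\bigr).\label{eq:Theta2}
\end{align}
Define a symmetric Gaussian operator $J_\mm$ on ${\cal V}$ by
\begin{equation}\label{eq:J}
f\cdot J_\mm f'=N^{-1/2}\,z\cdot\bigl(\Theta(f_1,f_2')+\Theta(f_1',f_2)\bigr).
\end{equation}
It is the part of the Hessian of $z\cdot\theta$ that couples the two layers.

\begin{Lemma}\label{L:matrix}
(1) For a deterministic complex symmetric operator $T$ and $v,f\in{\cal V}$,
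\[
[v,E[J_\mm TJ_\mm]f]=[v,f]\,\cS(\tau(T))+O\bigl(\|T\|\,|f|\,(|v_2^T\mm|+|v|/N)\bigr).
\]
(2) Let $D\in{\cal A}$ be symmetric, and suppose that $\Lambda G_1^{-1}+\cS(G_1)\leq D-4cI$ for some $c>0$ and some positive definite $G_1\in{\cal A}$. Along a subsequence there is a function $G(\zeta)$, holomorphic outside $[3c,\infty)$, with $G'(0)\geq0$ and
\begin{equation}\label{eq:dyson}
G(\zeta)\bigl(D-\zeta-\cS(G(\zeta))\bigr)=\Lambda,
\end{equation}
which has the following property. For each $\delta>0$ there are $\delta$-nets ${\cal N}$ of $\{\mm:\mm^T\mm=R\}$ and a number $k_\delta$, independent of $N$, such that:\\
(a) with probability tending to one, $D-J_\mm$ has at most $k_\delta$ eigenvalues below $c$ for every $\mm\in{\cal N}$;\\
(b) $\max_{\mm\in{\cal N}}|\tau((D-J_\mm-\zeta)^{-1})-G(\zeta)|\to0$ in probability, for each nonreal $\zeta$.
\end{Lemma}

\subsection{Proof of Theorem \ref{T:second}}

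By Lemma \ref{L:OU}, $B^*-\lambda=\frac12\sum_jj\Phi_j$. This gives the variance formula and
\[
\Cov(B^*,F^*)=-\frac12\sum_jjv_j=-\lambda.
\]
The inequality is that of Cauchy and Schwarz. Equality means that exactly one $v_j$ with $j\geq1$ is nonzero. By Lemma \ref{L:OU}, this is equivalent to normal type. (Q.E.D.)

\subsection{Proof of Theorem \ref{T:net}}

It suffices to prove that $E[\tr\cC_1^2]\geq cN^2$ for large $N$. Indeed, $\cE_W$ then has mean zero, second moment at least $cN^2$ by Theorem \ref{T:second}, and fourth moment $O(N^4)$ by Lemma \ref{L:feature}(3). H\"older's inequality shows that its positive and negative parts both have mean at least $c'N$. The Paley--Zygmund inequality then gives the theorem, since $\lambda$ has order $N$.

Suppose, to the contrary, that $E[\tr\cC_1^2]=o(N^2)$ along some sequence of networks. Then $E\|\cC_1\|=o(N)$. Hence every vector $U$ that does not depend on $w^l$ satisfies
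\begin{equation}\label{eq:RS}
\EE|U\cdot(\theta^l-\bar\theta)|\leq o(\sqrt N)\,(\EE|U|^2)^{1/2}.
\end{equation}
Take $(\eta,A,Q,R)$ from Lemma \ref{L:state}, and evaluate $K$, $K_j$, $K'$ at $(\eta,\eta,R)$.

\medskip\noindent
{\bf Step 1: equations for the overlaps.} Use (\ref{eq:ibpw}) with $L=3$. For a constant $H\times H$ matrix $E$, consider the three vector fields
\[
a^1E,\qquad a^2E,\qquad(I-O^1(O^1)^T)O^2E .
\]
The first two act on $a^1$ and the third on $O^1$. Their divergences are $M\tr E$, $0$, and $-(N-H)\tr(R^{12}E)$. In each case $\partial_X\omega=O(1)$, and $\partial_X\theta^1$ has size $O(\sqrt N)$ and does not depend on $w^3$. By (\ref{eq:RS}) we may replace $\bar\theta$ by $\theta^3$, which gives
\[
\EE_\omega\bigl[\operatorname{div}X+\partial_X\theta^1\cdot(\theta^2-2\theta^3)\bigr]=o(N).
\]
For the third field, $X^TO^2=E^T(I-R^2)+O(\epsilon)$ and $X^TO^3=E^T(R-R^2)+O(\epsilon)$. Divide by $N$, and let $N\to\infty$ and then $\epsilon\to0$. The three identities become
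\[
\alpha\tr E=(E^TQ):K,\qquad(E^T(A-2Q)):K=0,\qquad\tr(RE)=Q:K'[E^T(I-R)^2].
\]
Put $P=K'^*[Q]$. Since $E$ is arbitrary,
\begin{equation}\label{eq:fixed}
KQ=\alpha I,\qquad A=2Q,\qquad R=P(I-R)^2 .
\end{equation}

In particular $Q>0$. Each degree $j$ contributes a positive semidefinite term to $P$. The term of degree one is $\sum_{h,h'}Q_{hh'}\psi_{h1}\psi_{h'1}^T$, which is positive definite by Lemma \ref{L:feature}(2). Thus $P>0$. The last equation in (\ref{eq:fixed}) shows first that $I-R$ is invertible and then that $R$ is invertible. Hence $0<R<I$, and Section \ref{S:matrices} applies.

\medskip\noindent
{\bf Step 2: instability.} Since $R>0$, Lemma \ref{L:feature}(2) gives
\[
K'[R]-K=\sum_{j\geq2}(j-1)K_j>0 .
\]
This is where the nonlinearity of $\sigma$ is used. Put $\chi=\diag(Q,I-R)$ and $Z=\diag((1+\delta_0)Q,R)$. For small $\delta_0>0$, (\ref{eq:fixed}) gives
\begin{equation}\label{eq:unstable}
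\Delta:=\cS(Z)-\Lambda\chi^{-1}Z\chi^{-1}=\diag\bigl(K'[R]-(1+\delta_0)K,\ \delta_0P\bigr)>0 .
\end{equation}
Define $D=\Lambda\chi^{-1}+\cS(\chi)$. For $G_1=\chi-sZ$ we have
\[
\Lambda G_1^{-1}+\cS(G_1)=D-s\Delta+O(s^2).
\]
Taking $s>0$ small, we may apply Lemma \ref{L:matrix}(2). Let $c$ and $G$ be as in that lemma.

\medskip\noindent
{\bf Step 3: a resolvent identity.} Fix $\zeta$ with $\operatorname{Im}\zeta>0$ and $|\zeta|<c/2$. Given $\delta>0$ and $L_1\geq2$, use $L=2L_1+\lceil1/\delta\rceil$ replicas. We write $\approx$ for equality up to a term that vanishes when the limits
\[
N\to\infty,\qquad\epsilon\to0,\qquad L_1\to\infty,\qquad\delta\to0
\]
are taken in this order.

Let $\bar O$ be the mean of the $O^l$ with $l>2L_1$, and let $\mm$ be a nearest point of ${\cal N}$ to $\bar O$. On the support of $\omega$ we have $\bar O^T\bar O=R+O(\delta+\epsilon)$. Since $R>0$, the polar decomposition gives $|\mm-\bar O|=O(\delta+\epsilon)$. Hence $\mm^TO^l=R+O(\delta+\epsilon)$ for $l\leq2L_1$.

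Put $u^l=(a^l/\sqrt N,O^l)\in{\cal V}$ and $v=(u^1-u^2)/\sqrt2$. On the support of $\omega$, up to errors $O(\epsilon)$,
\begin{equation}\label{eq:gram}
[v,v]=\chi,\qquad[v,u^1]=-[v,u^2]=\chi/\sqrt2,\qquad[v,u^l]=0\quad(l\geq3).
\end{equation}
Also $v_2^T\mm=O(\delta+\epsilon)$. Define
\[
\GG=(D-J_\mm-\zeta)^{-1},\qquad Y=\EE_\omega[v,\GG v].
\]
Then
\begin{equation}\label{eq:res}
Y(D-\zeta)-\EE_\omega[v,J_\mm\GG v]\approx\chi .
\end{equation}

We apply (\ref{eq:ibpz}) to the second term. For $\vartheta\in{\cal H}$, let $J^\vartheta$ be the operator (\ref{eq:J}) with $z$ replaced by $\vartheta$. Let $J'$ be the same operator formed from an independent copy of $z$, with expectation $E'$. The derivative of $\GG$ in the direction $\vartheta$ is $\GG J^\vartheta\GG$. Therefore
\begin{equation}\label{eq:split}
\EE_\omega[v,J_\mm\GG v]=\EE_\omega\bigl[v,E'[J'\GG J']\GG v\bigr]+\sum_{l=1}^L\EE_\omega[v,J^{\theta^l}\GG v]-L\,\EE_\omega[v,J^{\bar\theta}\GG v].
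\end{equation}
By Lemma \ref{L:matrix}(1) and (2)(b), the first term on the right is $\approx Y\cS(G(\zeta))$.

For the sum, (\ref{eq:Theta1}) shows that
\begin{equation}\label{eq:spike}
J^{\theta^l}f=u^l\,\cS_l([u^l,f]).
\end{equation}
Here the $\cS_l$ are uniformly bounded linear maps of ${\cal A}$, and $\cS_1,\cS_2\to\cS$ uniformly on the support of $\omega$ as $\epsilon,\delta\to0$. By (\ref{eq:gram}), the terms $l\geq3$ contribute $O(L\epsilon)$. The terms $l=1,2$ together contribute $\approx\chi\cS(Y)$.

For the last term of (\ref{eq:split}), fix $E\in{\cal A}$ and define $T:{\cal H}\to{\cal V}$ by $T\vartheta=J^\vartheta(vE)$. Then $E:[v,J^{\bar\theta}\GG v]=T\bar\theta\cdot\GG v$. The operator $T$ has norm at most $C|v|/\sqrt N$, and it does not depend on $w^3$ or $w^4$. Applying (\ref{eq:RS}) with $U=T^*T\theta^4$ and with $U=T^*T\bar\theta$ gives
\[
\EE\bigl|\,T\theta^3\cdot T\theta^4-|T\bar\theta|^2\bigr|\to0 .
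\]
On the support of $\omega$, both $T\theta^3$ and $T\theta^4$ are $O(\epsilon)$, by (\ref{eq:gram}) and (\ref{eq:spike}). Thus the last term of (\ref{eq:split}) is $O(L\epsilon)+o(1)$.

Equation (\ref{eq:res}) now reads
\[
{\cal T}_\zeta(Y):=Y\bigl(D-\zeta-\cS(G(\zeta))\bigr)-\chi\cS(Y)\approx\chi .
\]
On the other hand, (\ref{eq:dyson}) and $\chi D=\Lambda+\chi\cS(\chi)$ give ${\cal T}_\zeta(G(\zeta)-\chi)=\zeta\chi$. The determinant of the linear map ${\cal T}_\zeta$ is holomorphic in the upper half plane, and it is nonzero when $\operatorname{Im}\zeta$ is large. Therefore, for $\zeta$ outside a discrete set,
\begin{equation}\label{eq:Y}
Y\approx(G(\zeta)-\chi)/\zeta .
\end{equation}

\medskip\noindent
{\bf Step 4: contradiction.} Let $\Pi$ be the spectral projection of $D-J_\mm$ for the eigenvalues below $c$. It does not depend on the first $2L_1$ replicas, and its rank is at most $k_\delta$ with probability tending to one. On the support of $\omega$, the vectors $v^i=(u^{2i-1}-u^{2i})/\sqrt2$, $i\leq L_1$, have bounded norms and mutual inner products $O(\epsilon)$. When the rank bound holds, it follows that $\sum_i|\Pi v^i|^2\leq Ck_\delta(1+L_1\epsilon)$. By the symmetry of $\omega$,
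\[
\EE_\omega|\Pi v|^2\leq Ck_\delta(1/L_1+\epsilon)+o(1)\approx0 .
\]
Moreover $|\GG v|\leq2|v|/c+|\Pi v|/\operatorname{Im}\zeta$. Hence (\ref{eq:Y}) yields
\[
|G(\zeta)-\chi|\leq C|\zeta|,
\]
with $C$ independent of $\zeta$. Letting $\zeta\to0$ gives $G(0)=\chi$.

Write (\ref{eq:dyson}) as $\Lambda G^{-1}=D-\zeta-\cS(G)$ and differentiate at $0$:
\[
\Lambda\chi^{-1}G'(0)\chi^{-1}=I+\cS(G'(0)).
\]
Take the inner product with $Z$. Since $\cS$ is self-adjoint, (\ref{eq:unstable}) gives
\[
\tr Z+\Delta:G'(0)=0 .
\]
This is impossible, because $Z>0$, $\Delta>0$, and $G'(0)\geq0$. (Q.E.D.)

\subsection{Proof of Theorem \ref{T:tensor} and Corollary \ref{C:select}}

The tensor model satisfies (A.1)--(A.3), and polar coordinates resolve its singularity. In the limit, $\theta=r\,u^{\otimes k}$, where $u$ lies on the unit sphere and $\mu$ is uniform. Put $r=\sqrt N\beta$ and $H_N(u)=\sqrt N\,z\cdot u^{\otimes k}$. The measure in (\ref{eq:Phi}) is proportional to
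\begin{equation}\label{eq:mix}
\beta^{N/k-1}\exp\bigl(\beta H_N(u)-N\beta^2/2\bigr)\,d\beta\,du .
\end{equation}
It is a mixture of Gibbs measures of the spherical pure $k$-spin model, with the radius playing the role of the inverse temperature.

By \cite{CS,Tal}, in the form \cite[(1.16)]{PT}, the quantity $N^{-1}E\log\int e^{\beta H_N}du$ converges to
\begin{equation}\label{eq:CS}
{\cal P}(\beta)=\frac12\inf_{R,x\in[0,1]}\Bigl\{\beta^2-(1-x)\beta^2R^k+\log(1-R)+\frac1x\log\Bigl(1+\frac{xR}{1-R}\Bigr)\Bigr\}.
\end{equation}

\begin{Lemma}\label{L:spin}
Put $R_*=(1+y_k)/(2+y_k)$. Then $y_k\geq3(k-2)/2$, and the following hold.\\
(1) The function $k^{-1}\log\beta-\beta^2/2+{\cal P}(\beta)$ has a unique maximizer $\beta_*$, and $k\beta_*^2R_*^k(1-\kappa)=1$.\\
(2) For each $\epsilon>0$ there is $c>0$ with the following property. With probability tending to one, the event $\operatorname{dist}(|u^1\cdot u^2|,\{0,R_*\})\geq\epsilon$ has product Gibbs measure at most $e^{-cN}$ at $\beta_*$.
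\end{Lemma}

By convexity and Gaussian concentration, $N^{-1}\log\int e^{\beta H_N}du\to{\cal P}(\beta)$ locally uniformly in probability. Also $\sup|H_N|/N$ has bounded moments, and it is below a constant with probability tending to one. Hence, by Lemma \ref{L:spin}(1), $\beta$ concentrates at $\beta_*$ under (\ref{eq:mix}). Changing the values of $\beta$ for two replicas by at most $\delta$ multiplies their probabilities by at most $\exp(4\delta\sup|H_N|)$. Taking $\delta$ small, we see from Lemma \ref{L:spin}(2) that $|u^1\cdot u^2|$ concentrates on $\{0,R_*\}$ under (\ref{eq:mix}) as well.

Let $I_{ll'}$ be the indicator of $|u^l\cdot u^{l'}|>R_*/2$. For $l\neq l'$ we obtain, in every $L^s$,
\begin{equation}\label{eq:two}
\frac{\theta^l\cdot\theta^{l'}}{2\lambda}-\frac{I_{ll'}}{1-\kappa}\to0 .
\end{equation}
If $|u^1\cdot u^2|$ and $|u^1\cdot u^3|$ are close to $R_*\geq4/5$, then $|u^2\cdot u^3|$ is bounded away from zero, since $2R_*^2-1>0$. Thus every limit in law of the array $(I_{ll'})$ is an exchangeable random partition of the positive integers.

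Taking $g=|\theta|^2-z\cdot\theta-2\lambda$ in (\ref{eq:radial}) gives $E\langle g^2\rangle=O(N)$. Let $f$ be any function of $(I_{ll'})_{l,l'\leq L}$. Gaussian partial integration of $z\cdot\theta^1$, as in (\ref{eq:ibpz}), gives
\[
L\,\EE[f\,\theta^1\cdot\theta^{L+1}]=2\lambda\,\EE[f]+\sum_{l=2}^L\EE[f\,\theta^1\cdot\theta^l]+O(\sqrt N).
\]
By (\ref{eq:two}), the limit satisfies the Ghirlanda--Guerra identity \cite{GG}
\[
L\,\EE[fI_{1,L+1}]=(1-\kappa)\EE[f]+\sum_{l=2}^L\EE[fI_{1l}].
\]
In other words, given the partition of $\{1,\dots,L\}$, the point $L+1$ joins a specified block of size $j$ with probability $(j-\kappa)/L$. This is the Chinese restaurant process with parameters $(\kappa,0)$, whose block frequencies have the law $PD(\kappa,0)$ \cite[Chapter 3]{Pitman}.

Put $Y_\kappa=\sum_i\pi_i^2$. Since $B^*=\langle\theta^1\cdot\theta^2\rangle/2$, the $j$-th moment of $B^*/\lambda$ converges to
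\[
(1-\kappa)^{-j}\,\EE[I_{12}I_{34}\cdots I_{2j-1,2j}]=(1-\kappa)^{-j}E[Y_\kappa^j].
\]
As $Y_\kappa$ is bounded, this proves convergence in law. The rule above gives $E[Y_\kappa]=1-\kappa$ and $E[Y_\kappa^2]=(1-\kappa)(3-2\kappa)/3$. Thus $\Var(B^*/\lambda)\to\kappa/(3-3\kappa)=y_k/3$, which proves the theorem.

For the corollary, $Y_\kappa$ has the law of $V^2+(1-V)^2Y'$, where $V$ has the law $\mbox{Beta}(1-\kappa,\kappa)$ and is independent of $Y'\in[0,1]$ \cite{Pitman}. Hence $Y_\kappa$ is positive, has no atoms, and has $1$ in its support. Since $2(1-\kappa)\leq1/2$, the statement for WAIC and CV follows. For RWAIC, $n(\RWAIC-S_n)$ converges in law to $B^*+\cE_R$, and $\cE_R/\lambda\to0$ in probability by the proof of Theorem \ref{T:crit} below.

The numerical bound in the Remark follows from $Y_\kappa\geq\max_i\pi_i^2$. On $(1/2,1)$, the largest frequency has the density $\pi^{-1}\sin(\pi\kappa)\,s^{-1-\kappa}(1-s)^{\kappa-1}$. (Q.E.D.)

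\subsection{Proof of Theorem \ref{T:crit}}

Lemma \ref{L:thin} and (\ref{eq:mu}) give
\[
\sum_i\mu_i\bar F(s_i)=nS_n+\lambda-\sum_i\mu_iP_{s_i}\Phi(\xi_n)+o_p(1).
\]
By (S.2), the error of RWAIC is therefore $-2\sum_i\mu_iP_{s_i}\Phi(\xi_n)+o_p(1)$. It converges in law, jointly with $nB_g$, to
\[
\cE_R=-2\sum_{j\geq0}\gamma_j\Phi_j,\qquad\gamma_j=\sum_i\mu_is_i^{j/2}.
\]
By (\ref{eq:mu}), $\gamma_0=0$, $\gamma_1=1/2$, and $\gamma_2=1$. Thus $\cE_R$ has mean zero.

In the variable $x=1-10^{-j/2}$, the number $\gamma_j$ is a cubic $c_1x+c_2x^2+c_3x^3$. Conditions (\ref{eq:mu}) give
\[
c_1=1/\log10=0.434294\ldots,\qquad c_2=-0.570530\ldots,\qquad c_3=1.469498\ldots.
\]
The cubic is increasing, because $c_2^2<3c_1c_3$. We find $0<\gamma_3<1.221<\sqrt{3/2}$, and $0<\gamma_j<1.334<\sqrt2$ for all $j\geq4$. Therefore
\[
4\gamma_j^2\leq\min(2j,\,j^2)\qquad(j\geq1),
\]
with strict inequality for $j\geq3$. Since $E[\cE_R^2]=\sum_j4\gamma_j^2v_j$, Lemma \ref{L:OU} gives both inequalities. Equality in either one forces $v_j=0$ for $j\geq3$, and hence normal type. Conversely, for normal type $\cE_R=\cE_W=-2\Phi_2$ and $v_2=\lambda$.

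It remains to show that the constant $4$ cannot be lowered. Take the model $N(w,I_d)$ with the uniform prior on a ball, so that $\lambda=d/2$. For an interior true parameter $w$,
\[
n(S_n+B_g)=-\sum_i\log p(X_i|\bar X)+n|\bar X-w|^2+o_p(1).
\]
Draw $w$ uniformly from the ball. Given the sample, the law of $\sqrt n(\bar X-w)$ converges in total variation to $N(0,I_d)$, in probability. Hence the error $\varepsilon_n$ of any criterion satisfies, for every $T>0$,
\[
\liminf_nE[\min(\varepsilon_n^2,T)]\geq\inf_{a\in\RR}E[\min((\chi_d^2-a)^2,T)].
\]
The right side tends to $2d$ as $T\to\infty$. So the limiting mean squared error, averaged over $w$, is at least $2d=4\lambda$. (Q.E.D.)

\section{Discussion}

Firstly, let us explain why the failure occurs in ordinary Bayes estimation with a correct model. When the true parameter is drawn from the prior, overlaps are known to concentrate under general conditions, after a small perturbation of the model \cite{BP}. A redundant model is different, because its true parameter lies on a singularity. There the scale invariance of the limit forces $E|\bar\theta|^2=2\lambda$, so the posterior must choose a direction from the noise. Step 2 shows that a nonlinear network cannot do this with a single stable state. For a linear activation, the matrix $K'[R]-K$ vanishes. The reduced rank regression used in the experiment of \cite{W} thus lies on the boundary of this mechanism.

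Secondly, we record the sources of the methods. The relation $\cE_W=2(\lambda-B^*)$ is due to Watanabe \cite{W10}, and average errors of networks near such singularities were studied in \cite{WA}. The variance formula in Theorem \ref{T:second} is an instance of the second order Stein identity \cite{Stein,BZ}, and the use of Hermite expansions of a free energy follows \cite{Chatterjee}. The instability in Step 2 is of the kind found by de Almeida and Thouless \cite{AT} and by Plefka \cite{Plefka}. Lemma \ref{L:state} is a version of Subag's multi-samplable overlaps \cite{Subag}. For spin glasses with one species and no field, a related fact is that zero belongs to the support of the Parisi measure \cite{AC}. Free energies of nonconvex spherical models have been studied recently \cite{CM}. Theorem \ref{T:net} needs a statement on the overlaps of the unperturbed posterior, and its proof uses no formula for the free energy.

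Thirdly, differences of averaged marginal likelihoods are the cumulative cross validation scores of Fong and Holmes \cite{FH}, and (\ref{eq:mu}) is an extrapolation of jackknife type. It is also known that unbiased estimators of loss can be improved near a chosen parameter \cite{Johnstone}. The improvement in Theorem \ref{T:crit} is of a different kind: one formula works at every singularity, without knowing where the singularities are.

Lastly, we state the limits of the results. They assume that the model contains the true distribution, and $n$ tends to infinity before the model grows. Mean squared errors are those of the limit laws. Theorem \ref{T:net} treats a network all of whose hidden units are redundant, and we have not proved it for a nonzero true network. Theorem \ref{T:crit} holds for each fixed true distribution and is not claimed to be uniform in it. The criterion also needs marginal likelihoods of subsamples of size about $n/1000$. If one drops the third condition in (\ref{eq:mu}) and uses $s=1,1/5,1/25$, then $\gamma_1<0.584$, $\gamma_3<1.218$, and $0<\gamma_j<1.408$ for all $j\geq1$, so the bound $4\lambda$ still holds. The best design for finite $n$ remains to be found.

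\section{Conclusion}

The original equations of states can fail for a single sample by an amount comparable to the generalization error, even in large and correctly specified neural networks. Reflecting WAIC in an average of marginal likelihoods gives equations that hold for a single sample with the precision of a regular model, whatever the singularities are.

\section{Appendix}

\subsection{Proof of Lemma \ref{L:limit}}

(1) In the notation of \cite{W}, take $e(u)=-a(\cdot,u)/\sqrt2$ and $r=\sqrt{2t}$. Condition (S.1) follows from Lemmas 4 and 5 there and the convergence stated after them. The first two statements of (S.2) are contained in the proof of Theorem 1, Lemma 8, and Section 5 of \cite{W}. The third is proved in \cite{W10}. Condition (S.3) holds in probability, with a suitable normalization of $\mu$, by \cite[Chapter 6]{W09}.

To obtain convergence in $L^1$, we use the bounds $(K-H_t)/2\leq K_n\leq(3K+H_t)/2$ of \cite{W}. They give
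\[
|F_n-nS_n-\lambda\log n+(m-1)\log\log n|\leq C+nH_t/2.
\]
The third moment of $nH_t$ is bounded by Lemma 2 of \cite{W}. Since $|\Phi(\xi)|\leq C(1+\|\xi\|^2)$, uniform integrability follows.

(2) Put $s=s(x,b,t)=(1,\sigma(b_1\cdot x+t_1),\dots,\sigma(b_H\cdot x+t_H))^T$ and $T=\sqrt n\,(a_0,\dots,a_H)$. The log density ratio is $f=-y\cdot Ts/\sqrt n+|Ts|^2/(2n)$. Hence
\[
\sum_if(X_i,w)=-T:\Xi_n+\frac12\tr(T\Gamma_nT^T),\qquad
\Xi_n=\frac1{\sqrt n}\sum_iy_is_i^T,\quad\Gamma_n=\frac1n\sum_is_is_i^T .
\]
The matrix $\Gamma=E[ss^T]$ is uniformly positive definite, because $b$ has full rank and $\sigma$ is not constant. The summands are Lipschitz in $(b,t)$, with constants that have all moments. Thus $\Xi_n$ converges in law in the supremum norm, and all moments of $\|\Xi_n\|$ and $\sqrt n\|\Gamma_n-\Gamma\|$ are bounded \cite{VW}.

Let $\Omega_n$ be the event that $\Gamma_n\geq\Gamma/2$ for all $(b,t)$, even after one summand is deleted. Its complement has probability $O(n^{-j})$ for every $j$. On $\Omega_n$ the integrand has a Gaussian bound in $T$. So, in the normalizing constant and in every posterior moment, we may replace $\Gamma_n$ by $\Gamma$ and the prior density of $T/\sqrt n$ by its value at $0$, with error $o_p(1)$.

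Put $\theta=y\cdot Ts\in{\cal H}$, so that $|\theta|^2=\tr(T\Gamma T^T)$. Polar coordinates for $T\Gamma^{1/2}$ give (\ref{eq:Phi}) with $2\lambda=M(H+1)$. This proves (S.1), and (S.3) in probability. On $\Omega_n$ we have $|F_n-nS_n-\lambda\log n|\leq C(1+\|\Xi_n\|^2+\|\Gamma_n\|)$. Outside $\Omega_n$ the same holds after adding $\sum_i|y_i|^2+\lambda\log n$. Hence (S.3) holds in $L^1$.

For (S.2), expand $\nu\mapsto\log E_w[e^{-\nu f(X,w)}]$ to second order. We need $\nu\in[0,1]$ for a test sample and $\nu\in[-1,1]$ for a training sample. On $\Omega_n$ the tilted posterior has the same Gaussian form, so the third derivative is at most $n^{-3/2}$ times a polynomial in $|X|$, $\|\Xi_n\|$, and $\|\Gamma_n\|$. By the uniform law of large numbers, $\sum_i\Var_w[f(X_i,w)]=\tr\cC+o_p(1)$, where $\cC$ is evaluated at $\xi_n$. Therefore, up to $o_p(1)$,
\begin{gather*}
nB_g=\tfrac12\langle r^2\rangle-\tfrac12\tr\cC,\\
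n(\WAIC-S_n)=n(\CV-S_n)=\langle r^2/2-r\xi_n\rangle+\tfrac12\tr\cC .
\end{gather*}
Now use $\tr\cC=\langle r^2\rangle-|\bar\theta|^2$ and $\langle r^2-r\xi_n\rangle=2\lambda$. (Q.E.D.)

\subsection{Proof of Lemma \ref{L:OU}}

We have $\langle r^s\rangle\leq C_s(1+\|\xi\|^s)$. So $\Phi$ is smooth on $C({\cal M}_0)$ with derivatives of polynomial growth, and its Malliavin derivatives are $\nabla\Phi=\bar\theta$ and $\nabla^2\Phi=\cC$. Gaussian partial integration gives ${\cal L}\Phi=\tr\cC-\langle z\cdot\theta\rangle$. By (\ref{eq:radial}) with $g=1$,
\begin{equation}\label{eq:HJ}
{\cal L}\Phi=2\lambda-|\nabla\Phi|^2=\cE_W .
\end{equation}
The two sums follow from $E[{\cal L}\Phi]=0$, $E|\nabla\Phi|^2=\sum jv_j$, and $E[\tr(\nabla^2\Phi)^2]=\sum j(j-1)v_j$.

Suppose that the expansion has a highest order $j$. Since $\lambda>0$, we have $j\geq1$. The function $|\nabla\Phi|^2$ has order exactly $2j-2$, because its leading homogeneous part is a nonzero sum of squares. Then (\ref{eq:HJ}) gives $2j-2=j$, so $j=2$. Thus $\nabla\Phi=h+\cC z$ with deterministic $h$ and $\cC$. Comparing terms in (\ref{eq:HJ}) gives $\cC^2=\cC$ and $2\cC h=h$. Hence $\cC$ is a projection, $h=0$, and $\tr\cC=2\lambda$. (Q.E.D.)

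\subsection{Proof of Lemma \ref{L:thin}}

The case $s=1$ is (S.3), so let $s<1$. Let $I$ be the retained set and $\xi_I$ its empirical process. Apply (S.3) conditionally on $I$ and average. The remainder tends to zero in $L^1$, and sets with $|I|<sn/2$ contribute an exponentially small amount. The average of $-\sum_{i\in I}\log q(X_i)$ is exactly $snS_n$. The logarithmic terms average to $\lambda\log(sn)-(m-1)\log\log n+o(1)$.

It remains to treat $E_I[\Phi(\xi_I)]$. Let $I'$ be an independent copy of $I$. These two sets divide the sample into four blocks with independent empirical processes. By (S.1), $(\xi_n,\xi_I,\xi_{I'})$ converges in law to
\[
\bigl(\xi,\ \sqrt s\,\xi+\sqrt{1-s}\,\xi',\ \sqrt s\,\xi+\sqrt{1-s}\,\xi''\bigr),
\]
where $\xi,\xi',\xi''$ are independent. Now
\[
E\bigl[(E_I[\Phi(\xi_I)]-P_s\Phi(\xi_n))^2\bigr]
=E\bigl[(\Phi(\xi_I)-P_s\Phi(\xi_n))(\Phi(\xi_{I'})-P_s\Phi(\xi_n))\bigr].
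\]
The integrand on the right is continuous and has at most quartic growth, so it is uniformly integrable by (S.1). In the limit, its two factors are conditionally independent and centered given $\xi$. Hence the expectation tends to zero. (Q.E.D.)

\subsection{Proof of Lemma \ref{L:feature}}

Use the variable $T$ from the proof of Lemma \ref{L:limit}(2). Subtract from each $\sigma(b_h\cdot x+t_h)$ its mean, and absorb the means into the first column of $T$. This preserves Lebesgue measure. That column then becomes independent of the other variables under the posterior, with covariance $I_M$.

Write $b^Tx=(b^Tb)^{1/2}g$, where $g=O^Tx$. Multiply the vector of centered features by the inverse square root of its covariance, which depends only on $\eta$. This gives orthonormal functions $\psi_h(g;\eta)$, and $\psi_{hj}(\eta)$ are their Hermite coefficients. The Jacobian is absorbed into $\pi$. By rotation invariance, $O$ is uniform and independent of $\eta$ under the prior.

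(1) We have $\sum_jj|\psi_{hj}|^2=E|\nabla\psi_h|^2$. The bounded function $\sigma'(\ell\cdot g+t)$ depends continuously in $L^2$ on $(\ell,t)$ for $\ell\neq0$, as one sees by approximating $\sigma'$ with continuous functions. Hence the $\psi_h(\cdot;\eta)$ form a compact subset of the Gaussian Sobolev space, which gives the uniform convergence.

(2) Before orthonormalization, the matrix of linear coefficients is
\[
\diag\bigl(E[\sigma'(b_h\cdot x+t_h)]\bigr)\,(b^Tb)^{1/2}.
\]
It is invertible, since $\sigma$ is nondecreasing and not constant. The variables $b_h\cdot x+t_h$ form a coordinate system on $\RR^H$, and $\sigma$ is not affine. Hence no nontrivial combination of the features is affine.

(3) Given $(O,\eta)$, the matrix $a$ is normal with identity covariance, and $|\theta|=|a|$. The norm of its mean is at most $\sup_{|\theta(w)|=1}z\cdot\theta(w)$. The index set of this supremum is a Lipschitz image of a bounded set of dimension $O(N)$, with constants independent of $N$. Dudley's bound and Gaussian concentration show that the $s$-th moment of the supremum is $O(N^{s/2})$. (Q.E.D.)

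\subsection{Proof of Lemma \ref{L:state}}

By Lemma \ref{L:feature}(3), the array $(\eta^l,Q^{ll'},R^{ll'})$ is tight. Pass to a subsequence along which it converges in law. The limit is exchangeable. For a suitable $C_0$, with probability at least $1/2$ there are infinitely many $l$ with $\tr Q^{ll}\leq C_0$. The entries with such indices lie in a fixed compact set.

Divide this set into finitely many cells of diameter less than $1/L$. By Ramsey's theorem, there are $L$ indices whose diagonal entries lie in one cell and whose entries with $l<l'$ lie in one cell. There are only countably many choices of indices and cells, so one choice has positive probability. By exchangeability its indices may be taken to be $1,\dots,L$. Let $(\eta,A,Q,R)$ be an accumulation point of the chosen cells as $L\to\infty$. Every event in the lemma, restricted to $l<l'$, is open and has positive limiting probability. The portmanteau theorem gives the lower bound.

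To see that $Q$ is symmetric, let $\bar a$ and $\bar a'$ be the means of $a^l/\sqrt N$ over the first and second halves of $2L$ such replicas. Then $|\bar a-\bar a'|^2=O(\epsilon+1/L)$ and $\bar a^T\bar a'=Q+O(\epsilon)$. Thus $Q$ is a limit of matrices $\bar a^T\bar a$, so it is symmetric and positive semidefinite. The same argument applies to $R$. The conditions for $l>l'$ now follow by transposition. (Q.E.D.)

\subsection{Proof of Lemma \ref{L:matrix}}

Let $J^0$ be the Gaussian operator defined like $J_\mm$, but with the term $K''$ omitted from the covariance (\ref{eq:Theta2}). Its off-diagonal part is an $M\times N$ array of independent $H\times H$ blocks, with
\[
E[J^0_{ih,jk}J^0_{i'h',j'k'}]=\frac1N\,\delta_{ii'}\delta_{jj'}\,\frac{\partial K_{hh'}}{\partial R_{kk'}} .
\]

(1) Insert this covariance into $E[J^0TJ^0]$. In the two diagonal blocks, the free spatial index is summed, which gives $\cS(\tau(T))$. The off-diagonal blocks are $1/N$ times a bounded number of transposed blocks of $T$.

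The term $K''$ adds to the covariance a bounded number of terms of the form $N^{-1}\delta_{ii'}\mm_{jr}\mm_{j'r'}$, with bounded coefficients. They contribute $O(\|T\|/N)$ except in the second diagonal block. There they give an operator of norm $O(\|T\|)$ whose range consists of vectors $(0,\mm E)$. This proves (1).

(2) We use the spectral inclusion theorem of Bandeira, Boedihardjo and van Handel \cite{BBH} together with Lehner's formula \cite{Lehner}. They have the following consequence. Let $X$ be a symmetric Gaussian matrix of size $O(N)$, and put $X_0=X-E[X]$. Assume that $\|E[X_0^2]\|=O(1)$ and that the covariance matrix of the entries has norm $O(1/N)$. Then, for any deterministic $T>0$,
\[
\lambda_{\max}(X)\leq\lambda_{\max}\bigl(E[X]+T^{-1}+E[X_0TX_0]\bigr)+o_p(1).
\]
Take $X=J^0-D$, and let $T$ be multiplication by $\Lambda^{-1}G_1$, so that $\tau(T)\to G_1$. It follows that $D-J^0\geq3c$ with probability tending to one. Also $\|J^0\|$ is bounded with probability tending to one.

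Apply $E[\tau(\cdot)]$ to the spectral measure of $D-J^0$. Along a subsequence, the result converges to a positive semidefinite matrix measure with compact support in $[3c,\infty)$. Let $G$ be its Stieltjes transform. Then $G'(0)\geq0$.

Let $\GG=(D-J^0-\zeta)^{-1}$. As a function of the underlying standard Gaussian variables, $J^0$ is $CN^{-1/2}$-Lipschitz in the Hilbert--Schmidt norm. Hence $\tau(\GG)$ is $C_\zeta/N$-Lipschitz, and deviations of fixed size from its mean have probability at most $2\exp(-c'N^2)$. Gaussian partial integration and the computation in (1) give
\[
E[\tau(J^0\GG)]=E[\tau(\GG)\,\cS(\tau(\GG))]+O(1/N).
\]
Applying $E[\tau(\cdot)]$ to $(D-J^0-\zeta)\GG=I$ now proves (\ref{eq:dyson}).

Let $x_i$ be the eigenvalues of $D-J^0$. The function $(\sum_i(2c-x_i)_+^2)^{1/2}$ is $CN^{-1/2}$-Lipschitz, and its median is zero for large $N$. If more than $j$ eigenvalues lie below $c$, it exceeds $c\sqrt j$. This event therefore has probability at most $\exp(-c'jN)$, with $c'$ independent of $j$.

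The term $K''$ in (\ref{eq:Theta2}) vanishes when $\mm^Tf_2=0$. So, for each $\mm$, we can couple $J_\mm$ and $J^0$ in such a way that their difference has rank at most $2H^2$. This changes the eigenvalue count by at most $2H^2$, and it changes $\tau(\GG)$ by $O(1/N)$. Choose a net with at most $(C/\delta)^{NH}$ points. A union bound proves (b), and it proves (a) when $k_\delta$ is sufficiently large. (Q.E.D.)

\subsection{Proof of Lemma \ref{L:spin}}

Equation (\ref{eq:root}) is equivalent to $\int_0^1(1-s)(1+sy)^{-1}ds=1/k$. The integral decreases from $1/2$ to $0$, so the root is unique. Jensen's inequality gives $y_k\geq3(k-2)/2$.

(1) The function tends to $-\infty$ at both ends of $(0,\infty)$. Let $\beta$ be a maximizer, and let $(R,x)$ minimize (\ref{eq:CS}) at this $\beta$. The convex function ${\cal P}$ is touched from above at $\beta$ by a smooth function, so it has the same derivative there. Stationarity in $\beta$ gives
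\[
k\beta^2R^k(1-x)=1.
\]
Thus $R>0$ and $x<1$, and $R<1$ since the minimum is finite. Put $g(s)=\beta^2s^k$. Stationarity in $R$ gives
\begin{equation}\label{eq:stat}
g'(R)=\frac{R}{(1-R)(1-R+xR)} .
\end{equation}
If $x$ were $0$, the derivative of the bracket in (\ref{eq:CS}) with respect to $x$ would be $(1/k-1/2)R^2/(1-R)^2<0$. So $x>0$. Stationarity in $x$, together with (\ref{eq:stat}), says that $xR/(1-R)$ solves (\ref{eq:root}).

Put $a=R/(1-R)$. Then $xa=y_k$ and $(1-x)a^2=1+y_k$. Hence $a=1+y_k$, which means $R=R_*$ and $x=\kappa$. These values determine $\beta$.

(2) This is Theorem 4 of \cite{PT} at equal temperatures, with an exponential rate. We derive the rate from their bound (2.21), specialized as follows. Let $g(s)=\beta_*^2s^k$ and $0<v\leq1$. Let $x$ be a positive step function with $x=1$ near $1$, such that the function equal to $x/2$ on $[0,v)$ and to $x$ on $[v,1]$ is nondecreasing. Suppose that $D(s)=D(1)-\int_s^1g''x>|t|$ on $[0,1]$. Then
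\[
\limsup_{\epsilon\to0}\limsup_{N\to\infty}\frac1NE\log\iint_{|u^1\cdot u^2-v|\leq\epsilon}e^{\beta_*(H_N(u^1)+H_N(u^2))}du^1du^2\leq U(x,t),
\]
where
\begin{align*}
U(x,t)={}&D(1)-1-tv-\tfrac12\log(D(1)^2-t^2)\\
&+\int_0^v\frac{g''}{D-t}\,ds+\int_v^1\frac{Dg''}{D^2-t^2}\,ds-\int_0^1sg''x\,ds .
\end{align*}
(In \cite{PT}, stop the off-diagonal overlaps at $v$, halve the weights below $v$, and take the matrix with diagonal entries $D(1)$ and off-diagonal entries $-t$.)

Take $x=\kappa$ on $[0,R_*)$ and $x=1$ on $[R_*,1]$. Choose $D(1)$ so that $D(R_*)=1/(1-R_*)$. By (\ref{eq:stat}), $D(0)=1/(1-R_*+\kappa R_*)$ and $U(x,0)=2{\cal P}(\beta_*)$. Moreover
\[
\partial_tU(x,0)=\int_0^vg''D^{-2}ds-v .
\]
We show that $U$ can be strictly decreased whenever $v\neq R_*$.

Suppose that $v>R_*$. The function $g''(s)(1-s)^2$ decreases on $[R_*,1]$, and its value at $R_*$ is $(k-1)/(1+y_k)<1$. Hence $1/D(v)>1-v$, so that $\partial_tU=1-1/D(v)-v<0$.

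Suppose that $v<R_*$, and put $y=\kappa g'(v)/D(0)$. Then $0<y<y_k$. The condition $\partial_tU=0$ reads $\kappa^2vg'(v)=y^2/(1+y)$. We may also vary the constant value of $x$ on $[0,v)$ in both directions, keeping $D(1)$ fixed. The corresponding derivative is
\[
\frac{y-\log(1+y)}{\kappa^2}-\Bigl(1-\frac1k\Bigr)vg'(v).
\]
If both derivatives vanished, $y$ would solve (\ref{eq:root}), which is impossible.

Thus the constrained free energy is strictly smaller than $2{\cal P}(\beta_*)$ for every $v\in(0,1]$ other than $R_*$. Negative $v$ follow by symmetry, since $k$ is even. A finite covering and Gaussian concentration give (2). (Q.E.D.)

\begin{thebibliography}{99}

\bibitem{AT} J. R. L. de Almeida, D. J. Thouless, Stability of the Sherrington--Kirkpatrick solution of a spin glass model. J. Phys. A 11, 1978.

\bibitem{AC} A. Auffinger, W.-K. Chen, On properties of Parisi measures. Probab. Theory Related Fields 161, 2015.

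\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability. Invent. Math. 234, 2023.

\bibitem{BP} J. Barbier, D. Panchenko, Strong replica symmetry in high-dimensional optimal Bayesian inference. Comm. Math. Phys. 393, 2022.

\bibitem{BZ} P. C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 2021.

\bibitem{Chatterjee} S. Chatterjee, {\it Superconcentration and Related Topics}. Springer, 2014.

\bibitem{CM} H.-B. Chen, J.-C. Mourrat, Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

\bibitem{CS} A. Crisanti, H.-J. Sommers, The spherical $p$-spin interaction spin glass model: the statics. Z. Phys. B 87, 1992.

\bibitem{FH} E. Fong, C. C. Holmes, On the marginal likelihood and cross-validation. Biometrika 107, 2020.

\bibitem{GG} S. Ghirlanda, F. Guerra, General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. J. Phys. A 31, 1998.

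\bibitem{Johnstone} I. Johnstone, On inadmissibility of some unbiased estimates of loss. In {\it Statistical Decision Theory and Related Topics IV}, Springer, 1988.

\bibitem{Kariya} N. Kariya, Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

\bibitem{Lehner} F. Lehner, Computing norms of free operators with matrix coefficients. Amer. J. Math. 121, 1999.

\bibitem{Nualart} D. Nualart, {\it The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{PT} D. Panchenko, M. Talagrand, On the overlap in the multiple spherical SK models. Ann. Probab. 35, 2321--2355, 2007.

\bibitem{PV} J. Piironen, A. Vehtari, Comparison of Bayesian predictive methods for model selection. Stat. Comput. 27, 2017.

\bibitem{Pitman} J. Pitman, {\it Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875, Springer, 2006.

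\bibitem{Plefka} T. Plefka, Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. J. Phys. A 15, 1982.

\bibitem{Stein} C. M. Stein, Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1981.

\bibitem{Subag} E. Subag, Free energy landscapes in spherical spin glasses. Duke Math. J. 173, 2024.

\bibitem{Tal} M. Talagrand, Free energy of the spherical mean field model. Probab. Theory Related Fields 134, 2006.

\bibitem{VW} A. W. van der Vaart, J. A. Wellner, {\it Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{W01} S. Watanabe, Algebraic analysis for nonidentifiable learning machines. Neural Computation 13, 899--933, 2001.

\bibitem{W09} S. Watanabe, {\it Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{W} S. Watanabe, Equations of states in singular statistical estimation. Neural Networks 23, 20--34, 2010. arXiv:0712.0653.

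\bibitem{W10} S. Watanabe, Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. J. Mach. Learn. Res. 11, 3571--3594, 2010.

\bibitem{WA} S. Watanabe, S. Amari, Learning coefficients of layered models when the true distribution mismatches the singularities. Neural Computation 15, 2003.

\end{thebibliography}

\end{document}
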